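# Adaptive steplengths alone cannot match FISTA on the ℓ₂–ℓ₁ problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shrinkage methods with spectral steplengths often outperform FISTA in sparse recovery, and on unregularized least squares well chosen steplengths attain the optimal rate O(1/N²) without momentum. We prove that the ℓ₁ term removes this possibility for the following class of methods. Each steplength of the shrinkage iteration is computed by an arbitrary deterministic rule from the function values and gradients at the preceding iterates, is bounded by an arbitrary finite safeguard, and is taken in full. For every such rule and every sufficiently large N, there are an ℓ₂–ℓ₁ problem whose matrix has orthonormal rows and a starting point x₀ such that each of the first N iterates has objective error at least N^(−1.93)‖x₀ − x\*‖². The same bound holds for projected gradient methods on convex quadratics over the nonnegative orthant. The dimension depends on N and on the safeguard. Randomized rules, damped steps and rejected trial points are not covered.

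*2020 Mathematics Subject Classification.* 90C25, 90C60, 65K05, 94A08.

*Key words and phrases.* Iterative shrinkage, Barzilai–Borwein method, adaptive steplength, ℓ₁ regularization, complexity lower bound.

## 1. Introduction

This paper concerns the ℓ₂–ℓ₁ problem

$$\min_{x\in\mathbb R^n}\ \phi(x):=f(x)+\mu\|x\|_1,\qquad f(x)=\tfrac12\|Ax-b\|^2, \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$, $\|A\|\le1$ and $\mu>0$, and the shrinkage iteration

$$x_k=\mathcal S\big(x_{k-1}-t_k\nabla f(x_{k-1}),\,t_k\mu\big),\qquad \mathcal S(y,s)_j=\operatorname{sgn}(y_j)\max\{|y_j|-s,0\}. \tag{1.2}$$

With $t_k=1$, (1.2) is the method of Daubechies, Defrise and De Mol [8], whose error after $N$ steps is $O(1/N)$. There are two established ways to speed it up. Beck and Teboulle [3] added momentum and obtained the rate $O(1/N^2)$ of FISTA. Spectral methods instead compute $t_k$ from recent gradients, following Barzilai and Borwein (BB) [2]. Examples are the projected method of Birgin, Martínez and Raydan [4], the SpaRSA method of Wright, Nowak and Figueiredo [17], analyzed by Hager, Phan and Zhang [10], and the method of Cheng, Chen and Li [6]. In [6] the spectral method is faster than FISTA on test matrices with orthonormal rows, although the rate proved for convex $f$ is only $O(1/N)$. This raises the question whether some steplength rule can give (1.2) the guarantee of FISTA on (1.1).

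For $\mu=0$ the answer is yes. Chebyshev steplengths, which go back to Young [19], give an error $O(1/N^2)$ at a prescribed horizon $N$. Nonsmooth terms are known to upset particular rules designed for quadratics. Dai and Fletcher [7] found cycles of the projected BB method, and Bok and Altschuler [5] observed that the two-step Chebyshev schedule need not be contractive when proximal steps are interleaved. On the positive side, [5] extends the silver schedule of Altschuler and Parrilo [1] to composite problems, with rate $O(N^{-\log_2(1+\sqrt2)})$.

For gradient descent with predetermined steplengths on general smooth convex functions, Ma and Chen [13] proved that the rate $1/N^2$ is unattainable. Their bound was improved by Jung, Cho and Yun [12], and the silver exponent was shown to be optimal by Ye and Liu [18] and by Jeong and Hong [11]. These results do not answer the question above. Their hard functions are not quadratic, and they are fitted to a schedule known in advance. Adaptivity makes a real difference, since Divilkovskiy [9] has beaten the silver exponent with a deterministic adaptive rule. Quadratic instances are used in [20] against deterministic rules that must be accurate at every iterate, but Chebyshev steplengths exclude such an argument at a prescribed horizon.

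We give a negative answer for every deterministic rule with a finite safeguard that uses only the values and gradients of $f$ at the iterates of (1.2). For each such rule and all large $N$, Theorem 4.2 provides a problem (1.1) with $AA^T=I$, and a starting point, for which

$$\min_{0\le k\le N}\phi(x_k)-\phi(x^*)\ \ge\ N^{-1.93}\,\|x_0-x^*\|^2 .$$

On the same problem FISTA has error at most $2(N+1)^{-2}\|x_0-x^*\|^2$. The rule may know $N$, $\mu$ and the whole spectrum of $A^TA$, which consists of $0$ and $1$.

The proof uses a resisting oracle in the sense of Nemirovsky and Yudin [15]. From [12, 13] it borrows the idea of a chain whose next link is activated by a long step, and from [12] the observation that earlier links can be made to push in a harmless direction. Two further difficulties arise for (1.1).

- All kinks of the objective are visible to the rule. We therefore use many indistinguishable coordinates and decide which one carries curvature only after the step has been announced.
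- A quadratic can imitate a one-sided function only through stiff modes, which the rule may destabilize. We do not try to control these modes. Any instability is recorded and used to drive the next part of the chain.

Section 2 defines the class of rules and establishes the properties of steplength sequences that we need. Section 3 constructs the hard problem and analyzes its iterates. The lower bounds are derived in Section 4, and Section 5 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\log$ is the natural logarithm. The integer $N$ exceeds a sufficiently large absolute constant, and all implied constants are absolute.

## 2. Motivation and properties

**Definition 2.1.** Let $N\in\mathbb N$ and $0<t_{\max}<\infty$. A *steplength rule* is a deterministic procedure that returns $t_k\in(0,t_{\max}]$ for $k=1,\dots,N$. It may use $N$, $n$, $\mu$ and the triples $(x_j,f(x_j),\nabla f(x_j))$ with $j<k$. No continuity or computability is assumed, and $t_{\max}$ may depend on $N$.

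**Remark.**

(1) In the notation of [6], $t_{k+1}=1/\lambda_k$ and $t_{\max}=1/\lambda_{\min}$, and (1.2) is the unit step along the direction $d_k$.

(2) With a safeguard, the definition includes both BB formulas, their cyclic and alternating variants, steplengths obtained from Ritz values of past gradients, the rule of Malitsky and Mishchenko [14], and all predetermined schedules.

(3) The rule has no other access to $A$ and $b$. In particular, it does not evaluate $f$ at a trial point and then reject that point.

On an eigenvector of $A^TA$ with eigenvalue $2a$, a gradient step multiplies the error by $1-2\tau$, where $\tau=at$. Chebyshev acceleration relies on the zero of this factor. Our construction replaces $|1-2\tau|$ by

$$g(\tau):=\max\{1-2\tau,\ \tau\}.$$

A short step acts as before. A step with $\tau>1/3$ passes the error to a new link, with factor $\tau$. The first lemma shows that this exchange is unfavourable to the method on average over scales. Put $\gamma=0.5182$ and

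$$\Phi(x)=\int_1^\infty \log g(xy)\,\frac{dy}{y^{1+\gamma}},\qquad \Psi(x)=\int_1^\infty \log (1+xy)\,\frac{dy}{y^{1+\gamma}} .$$

**Lemma 2.1.** *There is $c>0$ such that $\Phi(x)\ge c\,\Psi(x)\ge c\log(1+x)$ for all $x>0$.*

*Proof.* Write $\Phi(x)=x^\gamma h(x)$ with $h(x)=\int_x^\infty y^{-1-\gamma}\log g(y)\,dy$. Integration by parts gives

$$h(0)=\frac1\gamma\left(\int_{1/3}^\infty\frac{dy}{y^{1+\gamma}}-\int_0^{1/3}\frac{2y^{-\gamma}}{1-2y}\,dy\right)=\frac{3^\gamma}{\gamma}\left(\frac1\gamma-\sum_{j\ge1}\frac{(2/3)^j}{j-\gamma}\right).$$

The first eight terms of the series sum to less than $1.9195$. The remaining terms sum to less than $3(2/3)^9/(9-\gamma)<0.0093$. Since $1/\gamma>1.9297$, we have $h(0)>0$.

The function $h$ increases on $(0,1)$ and decreases to $0$ on $(1,\infty)$, so $\Phi>0$. Both $\Phi$ and $\Psi$ are continuous. Both are asymptotic to positive multiples of $x^\gamma$ at $0$ and of $\log x$ at infinity. Hence $\inf\Phi/\Psi>0$. Finally, $\Psi(x)\ge\gamma^{-1}\log(1+x)$. ∎

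From now on we set

$$\omega=\lceil\log^5N\rceil,\quad R=\lceil\log N\rceil,\quad B=\omega^{10},\quad a_0=N^{-0.0001},\quad a_1=N^{-1.9299}.$$

The next lemma says that a steplength sequence is slow on a quadratic, or is unstable on a quadratic, or contains many nearby stretches on which the factors $g$ produce growth.

**Lemma 2.2.** *Let $0\le N'\le N$, let $t_1,\dots,t_{N'}>0$, and put $p(a)=\prod_k(1-at_k)$. At least one of the following holds.*

*(i) $|p(ja_1\omega^{-5})|\ge1/4$ for some integer $1\le j\le\omega^3$.*

*(ii) $|p(j/(2N^3))|\ge N^3$ for some integer $1\le j\le N^3$.*

*(iii) $\sum_k t_k\le N^6$, and there are a multiple $a\in(0,a_0]$ of $N^{-7}$ and disjoint index intervals $I_0<I_1<\dots<I_R$ with the following properties, where $\tau_k=at_k$:*

- *the sum of $\tau_k$ from the first index of $I_0$ to the last index of $I_R$ is at most $\omega$;*
- *on each $I_\ell$, all initial partial products of the numbers $g(\tau_k)$ are at least $1$, and the full product is at least $4B$;*
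- *$\tau_k\ge1$ at the first and the last index of each $I_\ell$.*

*Proof.* Assume that (i) and (ii) fail. Put $\Lambda(a)=\sum_k\log(1+at_k)=\log p(-a)$.

For a polynomial $q$ of degree at most $d$, Markov's inequality gives $\max|q'|\le 2d^2l^{-1}\max|q|$ on $[0,l]$. Consequently

$$\max_{[0,l]}|q|\le2\max_{1\le j\le M}|q(jl/M)|\qquad\text{if }M\ge4d^2. \tag{2.1}$$

Since (ii) fails, $|p|\le2N^3$ on $[0,1/2]$. Hence $\sum t_k=|p'(0)|\le8N^5\le N^6$.

Next we show that $\Lambda(a_1)>\omega$. Otherwise at most $2\omega$ steps have $a_1t_k>1$, and the other steps satisfy $\sum a_1t_k\le2\omega$. On $[0,a_1\omega^{-2}]$ the factors of $p$ from the latter steps have product at least $1/2$. The factors from the former steps form a polynomial of degree at most $2\omega$ that equals $1$ at $0$. Applying (2.1) to it with $M=\omega^3$ gives (i), a contradiction.

Now let $0<a\le1/2$, and consider the disc $|z|<a$ slit along $[0,a]$. The subharmonic function $\log|p|$ is at most $\log(2N^3)$ on the slit and at most $\Lambda(a)$ on the circle. The harmonic measure of the circle at $-a/\omega$ is $(4/\pi)\arctan\omega^{-1/2}$, as one sees by mapping onto a half disc with the square root. The two-constants theorem [16] yields

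$$\Lambda(a/\omega)\le\log(2N^3)+2\omega^{-1/2}\Lambda(a). \tag{2.2}$$

Put $P=\log^2N$. We claim that for some $a\in[a_1,a_0]$ there is an index interval $\mathcal W$ with

$$\sum_{k\in\mathcal W}at_k\le\omega,\qquad\sum_{k\in\mathcal W}\log g(at_k)>P. \tag{2.3}$$

Suppose not, and fix $a\in[a_1,a_0]$. Cut the indices greedily into maximal intervals with $\sum at_k\le\omega$, letting each step with $at_k>\omega$ form an interval by itself. Any two consecutive intervals contribute at least $\log2$ to $\Lambda(a/\omega)$, so there are at most $1+3\Lambda(a/\omega)$ intervals. Each contributes at most $P$ to

$$G(a):=\sum_k\log g(at_k).$$

For the exceptional single steps this holds because $t_k\le N^6$. By (2.2),

$$G(a)\le O(\log^3N)+6P\omega^{-1/2}\Lambda(a),\qquad a_1\le a\le a_0 .$$

For $a>a_0$ we use $G(a)\le N\log(1+N^6a)$. Integrating over $[a_1,\infty)$ against $a_1^\gamma a^{-1-\gamma}\,da$ gives

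$$\sum_k\Phi(a_1t_k)\le O(\log^3N)+6P\omega^{-1/2}\sum_k\Psi(a_1t_k)+O\big((a_1/a_0)^\gamma N\log N\big).$$

The last term tends to zero because $1.9298\,\gamma>1$. Also $P\omega^{-1/2}\to0$. Lemma 2.1 therefore gives $\Lambda(a_1)=O(\log^3N)$, which contradicts $\Lambda(a_1)>\omega$. This proves (2.3).

Round $a$ down to a multiple of $N^{-7}$. Since $\log g$ is $6$-Lipschitz, the product of the $g(at_k)$ over $\mathcal W$ is still at least $e^{P-1}$. Each factor is at most $\omega$. Remove from $\mathcal W$ its shortest initial piece with product at least $4B$. That product is below $4B\omega$. Since $(4B\omega)^{R+1}\le e^{P-1}$, we can remove $R+1$ such pieces in succession.

From each piece discard the initial part, possibly empty, on which the partial product is least. The remaining intervals have the first two properties in (iii). Their first and last factors are at least $1$, which forces $\tau_k\ge1$. ∎

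## 3. The hard problem and analysis of the iterates

We first work with the problem of minimizing a convex quadratic $F$ over $\Omega=\{x:x\le u\}$, where $u_j\in[0,\infty]$. The iteration is

$$x_0=0,\qquad x_k=P_\Omega\big(x_{k-1}-t_k\nabla F(x_{k-1})\big), \tag{3.1}$$

where $P_\Omega$ is the projection onto $\Omega$. The passage to (1.1) is made in Section 4.

### 3.1. The construction

It is convenient to use scaled variables. A variable $y$ of *weight* $w$ stands for the Euclidean coordinate $\sqrt w\,y$. Iteration (3.1) first adds $-(t_k/w)\,\partial F/\partial y$ to $y$, and then cuts the result down to the upper bound of $y$ if necessary. We write $C(y)$ for the total amount cut from $y$ so far. It is nonnegative and nondecreasing in $k$. A variable has no upper bound unless one is stated. Put

$$\delta=\omega^{-2},\quad J=2\omega^{12},\quad\kappa=\omega^{-25},\quad\nu=\omega^{-13},\quad Q=\omega^3,\quad\eta=\frac1{8\omega},\quad\beta=\frac{16\omega}B .$$

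The function $F$ is a sum of blocks in disjoint variables.

**Diagonal blocks.** These have weight $1$. For each $1\le j\le\omega^3$ there is a variable $y$ with the term $\frac12ja_1\omega^{-5}(y-\omega^{-3/2})^2$. For each $1\le j\le N^3$ there is a variable $y$ with the term $\frac{j}{4N^3}(y-N^{-3/2})^2$.

**Chain blocks.** There is one chain block for each label $(a,j_0,\dots,j_R)$. Here $a\in(0,a_0]$ is a multiple of $N^{-7}$, and the $j_\ell$ are integers with $0\le j_0\le N^6$ and $j_0\le j_\ell\le j_0+\omega$. There are at most $N^{14}(\omega+1)^R$ labels. Within a block we write $\tau_k=at_k$ and $T_k=\tau_1+\dots+\tau_k$. The block has stages $0,\dots,R$.

Stage $0$ consists of one pair $V\le2BN^6$, $W\le Bj_0$, both of weight $\nu$. Its term is

$$F_0=a\nu B\big[(2BN^6-V)+(Bj_0-W)\big].$$

Stage $\ell\ge1$ has the following variables for each level $i=0,\dots,3\omega$:

- a variable $X_i$ of weight $Q^\ell$;
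- *probes* $Y_{i,j}\le j\delta$, for $1\le j\le J$, of weight $\kappa Q^\ell$;
- *recording pairs* $(V_i^\pm,W_i^\pm)$ with $W_i^\pm\le0$, all of weight $\nu Q^\ell$. At level $0$ only the pair with sign $+$ is present.

The stage is indicated by a superscript when necessary. Let $D^\ell$ be the sum of $V-W$ over all pairs of stage $\ell$. For $\ell\ge1$ define the linear forms

$$L_i=X_i+\kappa\sum_jY_{i,j}+\nu\sum_\pm\pm(V_i^\pm+W_i^\pm),$$

$$\rho_0=\eta(\beta D^{\ell-1}-L_0),\qquad\rho_i=X_{i-1}-Y_{i-1,\sigma_i}-L_i\quad(i\ge1).$$

We call $\rho_i$, $i\ge1$, the $i$th *link*. Links are initially absent. They are added, and the indices $\sigma_i$ are chosen, during the run. An absent link is read as $\rho_i=0$. The objective of the block is

$$F_0+\sum_{\ell=1}^RaQ^\ell\Big[\frac{(\rho_0^\ell)^2}{2\eta}+\frac12\sum_{i\ge1}(\rho_i^\ell)^2\Big]+\frac{\nu Q^R}{2N^7}(D^R)^2. \tag{3.2}$$

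Finally, we multiply all weights and the objective of every chain block by $w_0=N^{-27}(\omega+1)^{-R}$. This does not affect the iteration in the scaled variables.

The value of a quantity at $x_k$ is indicated by the argument $k$. In each stage $\ell\ge1$ put

$$Z_i(k)=\sum_{j=1}^k\tau_j\,\rho_i(j-1).$$

**Algorithm 3.1** (adding links).

*Step 0.* Start with no links and $x_0=0$. Set $k:=1$.

*Step 1.* Receive $t_k$ and compute $x_k$ by (3.1) with the current $F$.

*Step 2.* In every stage $\ell\ge1$ of every chain block, let $q$ be the number of links and let $\bar Z=\max_{0\le j<k}Z_q(j)$. If
$$T_k>j_\ell,\qquad \tau_k>1/3,\qquad q<3\omega,\qquad \bar Z<B,$$
add link $q+1$ with $\sigma_{q+1}=\lceil\bar Z/\delta\rceil+1$.

*Step 3.* Stop if $k=N$. Otherwise set $k:=k+1$ and return to Step 1.

In Step 2 we have $1\le\sigma_{q+1}\le J$. The bound $\theta_{q+1}:=\sigma_{q+1}\delta$ of the chosen probe satisfies

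$$\bar Z+\delta\le\theta_{q+1}\le\bar Z+2\delta. \tag{3.3}$$

**Lemma 3.1.**

*(i) A link added at step $k$ vanishes at $x_0,\dots,x_{k-1}$. Hence $x_0,\dots,x_N$ are the iterates (3.1) of the final function $F$.*

*(ii) For every choice of links, $\|\nabla^2F\|\le1/2$ and $F\ge0$ on $\Omega$. Moreover, $F(\hat x)=0$ for some $\hat x\in\Omega$ with $\|\hat x\|^2\le3$.*

*Proof.* (i) While link $q+1$ is absent, $X_q$ and every $Y_{q,j}$ receive the same increment at each step. The chosen probe has not been cut before step $k$, by (3.3). Thus $X_q=Y_{q,\sigma_{q+1}}=Z_q$ at the earlier iterates. At level $q+1$ the variable $X_{q+1}$ and the probes have not moved, and the two recording pairs have moved identically. Hence $L_{q+1}=0$, and the link vanishes. Its square therefore changes neither the values nor the gradients at the earlier iterates.

(ii) In Euclidean coordinates, the Hessian of each square in the middle sum of (3.2) has trace at most $2a/\kappa$. That of the last term has trace at most $14\omega/N^7$. So the Hessian of a chain block has trace at most $a_0\omega^{27}+14\omega/N^7\le1/2$. The diagonal blocks have curvature at most $1/2$. Nonnegativity on $\Omega$ is clear.

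In a chain block, put the two variables of stage $0$ at their bounds, put $X_i^1=\beta D^0$ for all $i$, and set the other variables to zero. Every term of (3.2) then vanishes, and the squared norm is at most $w_0N^{13}$. The sum over all labels is at most $1$. The minimizers of the diagonal blocks contribute $2$. ∎

### 3.2. Growth along the chain

Differentiating (3.2) and summing over the steps gives, in each stage $\ell\ge1$,

$$\begin{aligned}
X_i&=Z_i-Z_{i+1},&\qquad Y_{i,j}&=Z_i+\kappa^{-1}Z_{i+1}\mathbf 1_{\{j=\sigma_{i+1}\}}-C(Y_{i,j}),\\
V_i^\pm&=\pm Z_i-d^\ell,& W_i^\pm&=\pm Z_i+d^\ell-C(W_i^\pm).
\end{aligned} \tag{3.4}$$

The drift $d^\ell$ comes from the term containing $D^\ell$:

$$d^\ell=\frac{Q\beta}{\nu}Z_0^{\ell+1}\quad(0\le\ell<R),\qquad d^R(k)=N^{-7}\sum_{j\le k}t_jD^R(j-1).$$

In stage $0$ we have $V=BT_k-d^0-C(V)$ and $W=BT_k+d^0-C(W)$. Let $E^\ell$ be the sum of $C(W)$ over all pairs of stage $\ell$. This is the amount that the stage has recorded.

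For the rest of this section, assume that $t_1,\dots,t_{N'}$ satisfy alternative (iii) of Lemma 2.2. Write $I_\ell=\{k_\ell,\dots,k_\ell'\}$. We study the block with the number $a$ from that lemma and with $j_\ell=\lceil T_{k_\ell-1}\rceil$. This is an admissible label. Since $\tau_{k_\ell}\ge1$,

$$T_{k_\ell-1}\le j_\ell<T_{k_\ell}. \tag{3.5}$$

**Lemma 3.2.** *For $1\le\ell\le R$ and $k\le k_R'$,*

$$\rho_0^\ell(k)\ge E^{\ell-1}(k)/B,\qquad0\le Z_0^\ell(k)\le E^\ell(k),\qquad|Z_i^\ell(k)|\le E^\ell(k)\quad(i\ge1).$$

*Moreover, $E^0(k_0')\ge B$ and $D^R(N')\ge E^R(N')/2$.*

*Proof.* A stage has at most $7\omega$ pairs. As long as the variable $V$ of stage $0$ has not been cut, the formulas above give $\beta D^{\ell-1}=\beta E^{\ell-1}-\chi Z_0^\ell$, with a constant

$$0<\chi\le14\omega Q\beta^2/\nu\le1.$$

In $L_0$ the two terms containing $Z_1$ cancel. Therefore

$$\rho_0^\ell=\eta\Big[\beta E^{\ell-1}+\kappa\sum_jC(Y_{0,j})+\nu C(W_0^+)-\chi'Z_0\Big],\qquad\chi'=\chi+1+\kappa J+2\nu\le3 .$$

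Since cuts are nondecreasing,

$$\rho_0^\ell(k)\ge(1-\chi'\eta\tau_k)\,\rho_0^\ell(k-1)+\eta\beta\big(E^{\ell-1}(k)-E^{\ell-1}(k-1)\big).$$

Before step $k_0$, stage $0$ has $V=W=BT_k\le Bj_0$, and all later stages are zero. From step $k_0$ to step $k_R'$ we have $\sum\chi'\eta\tau_k\le3/8$. It follows that

$$\rho_0^\ell(k)\ge\tfrac12\eta\beta E^{\ell-1}(k)=E^{\ell-1}(k)/B.$$

In particular, $Z_0^\ell$ is nonnegative and nondecreasing. Before cutting, the variable $V$ of stage $0$ is therefore at most $BT_k\le BN^6$. By induction on $k$, it is indeed not cut up to step $k_R'$.

In the same way,

$$D^R(k)=(1-\chi''t_k)D^R(k-1)+E^R(k)-E^R(k-1),\qquad0<\chi''\le14\omega N^{-7}.$$

Since $\sum t_k\le N^6$, we obtain $D^R(k)\ge E^R(k)/2\ge0$ for all $k\le N'$.

All drifts are thus nonnegative up to step $k_R'$. The constraints $W_i^\pm\le0$ and (3.4) give $\pm Z_i\le C(W_i^\pm)\le E^\ell$ for every pair that is present. Similarly, $E^0(k)\ge B(T_k-j_0)$. Finally, $g(\tau)\le e^\tau$ implies $\sum_{k\in I_0}\tau_k\ge\log(4B)\ge2$, so $T_{k_0'}-j_0\ge1$. ∎

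**Theorem 3.1.** *If $t_1,\dots,t_{N'}$ satisfy alternative (iii) of Lemma 2.2, then the function produced by Algorithm 3.1 satisfies $F(x_{N'})\ge1$.*

*Proof.* We prove by induction on $\ell$ that

$$E^\ell(k_\ell')\ge B. \tag{3.6}$$

The case $\ell=0$ is in Lemma 3.2. Suppose that (3.6) holds for $\ell-1$ and fails for $\ell$. We work in stage $\ell$ and at times $k\le k_\ell'$. By Lemma 3.2,

$$|Z_i|<B\ \text{ for all } i,\qquad\rho_0\ge0,\qquad\rho_0(k_\ell-1)\ge1. \tag{3.7}$$

The interval $I_\ell$ contains fewer than $3\omega$ steps with $\tau_k>1/3$. By (3.5) and (3.7), Algorithm 3.1 adds the first link at step $k_\ell$, and one more link at each later such step of $I_\ell$.

*A formula for the links.* Put $K_i=C(Y_{i-1,\sigma_i})$, with $K_i=0$ if link $i$ is absent. A probe that has not been chosen satisfies

$$C(Y_{i,j})=\max\{0,\max Z_i-j\delta\}\le B,$$

where the inner maximum is over the times so far. Substituting (3.4) into a link that is present gives

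$$\rho_i=K_i+\kappa K_{i+1}-(2+\kappa^{-1})Z_i+e_i, \tag{3.8}$$

where

$$e_i=\kappa\sum_{j\ne\sigma_{i+1}}C(Y_{i,j})+\nu\big(C(W_i^+)-C(W_i^-)\big)-(\kappa J+4\nu)Z_i,\qquad|e_i|\le9\omega^{-3}.$$

The sum runs over all $j$ if link $i+1$ is absent.

Call link $q$ *tight* if $Y_{q-1,\sigma_q}=\theta_q$. In that case $K_q=Z_{q-1}+\kappa^{-1}Z_q-\theta_q$, and (3.8) becomes

$$\rho_q=Z_{q-1}-2Z_q-\theta_q+\kappa K_{q+1}+e_q. \tag{3.9}$$

Define

$$r_1=\rho_1,\qquad r_q=\rho_q+\kappa\rho_{q-1}\quad(q\ge2).$$

At step $k$, the increment of $Y_{q-1,\sigma_q}$ before cutting is

$$\tau_k\big(\rho_{q-1}+\kappa^{-1}\rho_q\big)(k-1)\ \ge\ \tau_k\kappa^{-1}r_q(k-1).$$

So a tight link stays tight at the next step whenever $r_q\ge0$.

*The growth estimate.* Let $\Pi(k)=\prod_{j=k_\ell}^kg(\tau_j)$, which is at least $1$ on $I_\ell$. We claim that if link $q$ is added at step $s\in I_\ell$, then it is tight at time $s$ and

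$$r_q(s)\ge(1-6q\delta)\,\Pi(s). \tag{3.10}$$

For $q=1$ we have $s=k_\ell$, $\bar Z=Z_0(s-1)$ and $Z_0(s)\ge\bar Z+\tau_s$, with $\tau_s=\Pi(s)\ge1$. By (3.3) the chosen probe is cut, and $r_1(s)=Z_0(s)-\theta_1\ge\tau_s-2\delta$. This gives (3.10).

Assume (3.10) for $q$, and put $H(k)=\sum_{s<j\le k}\tau_jr_q(j-1)$. Since $Z_q=0$ up to time $s$, (3.7) gives

$$|Z_q(k)-H(k)|\le2\kappa B. \tag{3.11}$$

Let $U=Z_0$ if $q=1$, and $U=\kappa K_{q-1}$ if $q\ge2$. In both cases $U$ is nondecreasing. While link $q$ is tight and link $q+1$ is absent, we have

$$|r_q-(U-2H-\theta_q)|\le\delta. \tag{3.12}$$

For $q=1$ this follows from (3.9) and (3.11). For $q\ge2$, tightness gives $\kappa^2K_q=O(\kappa B)$, so (3.8) yields

$$\kappa\rho_{q-1}=\kappa K_{q-1}-Z_{q-1}+O(\kappa B).$$

Adding this to (3.9) cancels $Z_{q-1}$ and proves (3.12). Thus, up to an error $\delta$, all earlier links act on $r_q$ only through the nondecreasing quantity $U$.

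Put $\tilde r=U-2H-\theta_q+\delta$, so that $r_q\le\tilde r\le r_q+2\delta$. Then

$$\tilde r(k)\ge\tilde r(k-1)-2\tau_kr_q(k-1)\ge(1-2\tau_k)\,\tilde r(k-1).$$

Until the next link is added we have $\tau_k\le1/3$, and hence $1-2\tau_k=g(\tau_k)$. By induction on $k$, link $q$ remains tight during these steps and

$$r_q(k)\ge(1-6q\delta)\Pi(k)-2\delta\ge\tfrac12 . \tag{3.13}$$

The last inequality uses $q\le3\omega$ and $\Pi(k)\ge1$.

Now let link $q+1$ be added at step $k\in I_\ell$. Link $q$ is still tight at time $k$, and $H$ is nondecreasing up to that time. By (3.11) and (3.3),

$$Z_q(k)-\theta_{q+1}\ge\tau_kr_q(k-1)-3\delta>0 .$$

The chosen probe is therefore cut, and link $q+1$ is tight. Also

$$\rho_{q+1}(k)=K_{q+1}(k)=Z_q(k)-\theta_{q+1}<B.$$

By (3.9), $|\kappa\rho_q(k)|=O(\kappa B)\le\delta$. Hence

$$\tau_kr_q(k-1)-4\delta\le r_{q+1}(k)\le B+\delta. \tag{3.14}$$

Since $\Pi(k)=\tau_k\Pi(k-1)\ge\max\{1,\tau_k\}$, (3.13) and (3.14) give

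$$r_{q+1}(k)\ge(1-6q\delta)\Pi(k)-2\delta\tau_k-4\delta\ge\big(1-6(q+1)\delta\big)\Pi(k).$$

This proves (3.10).

*Conclusion.* A link is added at step $k_\ell'$. It is not the first link, because a single factor $g(\tau_k)\le\omega$ is less than $4B$. By (3.10) its value $r$ is at least $\Pi(k_\ell')/2\ge2B$. This contradicts the upper bound in (3.14), and (3.6) follows.

By (3.6) and Lemma 3.2, $D^R(N')\ge B/2$. Keeping only the last term of (3.2), we obtain

$$F(x_{N'})\ge\frac{w_0\,\nu B^2Q^R}{8N^7}\ge\frac{\omega^{3R}}{N^{34}(\omega+1)^R}\ge\frac{\omega^R}{N^{34}}\ge1. \qquad ∎$$

## 4. Lower bounds on the convergence rate

### 4.1. Bound constrained quadratic problems

To put the objective in least squares form, we add a small strongly convex term. Let $F_\epsilon=F+\frac\epsilon2\|\cdot\|^2$. Starting from $\tilde x_0=0$, let $\tilde x_k$ be obtained by a step (3.1) for $F_\epsilon$, using the links present before step $k$. The links are still chosen by Algorithm 3.1 from the unperturbed iterates $x_k$, which depend only on the steplengths.

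**Lemma 4.1.** *Given $N$ and $t_{\max}$, there is $\epsilon\in(0,1/4)$ such that the following hold for all $t_1,\dots,t_N\in(0,t_{\max}]$.*

*(i) A link added at step $k$ vanishes at $\tilde x_0,\dots,\tilde x_{k-1}$.*

*(ii) The minimizer $x^*$ of the final $F_\epsilon$ over $\Omega$ satisfies $0<\|x^*\|^2\le3$, and*

$$F_\epsilon(\tilde x_k)-F_\epsilon(x^*)\ge N^{-1.93}\|x^*\|^2,\qquad0\le k\le N.$$

*Proof.* There are finitely many choices of links. For each fixed choice, the iterates depend continuously on $(\epsilon,t_1,\dots,t_N)$ in the compact set $[0,1/4]\times[0,t_{\max}]^N$. Choose $\epsilon<N^{-2}/3$ so small that, uniformly over all choices and steplengths, the perturbation changes each scaled variable by less than $\delta/2$ and each value of $F$ by less than $N^{-2}/2$.

(i) We use induction on $k$. By the induction hypothesis, $\tilde x_0,\dots,\tilde x_{k-1}$ are the iterates of $F_\epsilon$ with the links present before step $k$. By (3.3) and the choice of $\epsilon$, the probe chosen at step $k$ has not been cut at these iterates. The added term contributes $-t_j\epsilon y$ to the increment of every variable $y$, whatever its weight. The equalities $X_q=Y_{q,\sigma_{q+1}}$ and $L_{q+1}=0$ in the proof of Lemma 3.1(i) therefore remain exact.

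(ii) Apply Lemma 2.2 with $N'=k$. In a diagonal block of curvature $a$, the initial error is multiplied by $p(a)$. The three alternatives give the following bounds.

- Alternative (i) gives $F(x_k)\ge a_1/(32\omega^8)$.
- Alternative (ii) gives $F(x_k)\ge1/4$.
- Alternative (iii) gives $F(x_k)\ge1$, by Theorem 3.1.

In every case $F(x_k)\ge4N^{-1.93}$. By Lemma 3.1(ii),

$$\tfrac\epsilon2\|x^*\|^2\le F_\epsilon(x^*)\le F_\epsilon(\hat x)\le\tfrac32\epsilon .$$

Thus $\|x^*\|^2\le3$ and

$$F_\epsilon(\tilde x_k)-F_\epsilon(x^*)\ge4N^{-1.93}-N^{-2}\ge3N^{-1.93}.$$

The diagonal blocks show that $x^*\ne0$. ∎

By the same compactness, there is $\Gamma\ge2$, depending only on $N$ and $t_{\max}$, that bounds every $\|\tilde x_k\|$. Replace each infinite entry of $u$ by $\Gamma+1$. This changes neither the iterates $\tilde x_k$ nor $x^*$. In Euclidean coordinates put

$$y=u-x,\qquad\mathcal Q(y)=F_\epsilon(u-y).$$

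Then $y_k=u-\tilde x_k$ are the projected gradient iterates of $\mathcal Q$ on the nonnegative orthant, starting from $y_0=u$. The minimizer is $y^*=u-x^*$.

**Theorem 4.1.** *There is an absolute constant $N_0$ with the following property. Let $N\ge N_0$ and $t_{\max}<\infty$. Consider any deterministic rule that selects $t_k\in(0,t_{\max}]$ from the preceding iterates, objective values and gradients. Then there are a strongly convex quadratic $\mathcal Q$ with $\|\nabla^2\mathcal Q\|\le1$ and a point $y_0\ge0$ such that the iterates $y_k=\max\{0,y_{k-1}-t_k\nabla\mathcal Q(y_{k-1})\}$ satisfy*

$$\min_{0\le k\le N}\mathcal Q(y_k)-\mathcal Q(y^*)\ge N^{-1.93}\|y_0-y^*\|^2>0,$$

*where $y^*$ minimizes $\mathcal Q$ over $y\ge0$.*

*Proof.* Pass the steplengths of the rule to Algorithm 3.1. At each $y_k$, answer with the value and gradient of the current $\mathcal Q$, including the links added at step $k$. By Lemma 4.1(i), later links change none of these answers. Since the rule is deterministic, it produces the same run on the final function. The bound is Lemma 4.1(ii). ∎

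### 4.2. The ℓ₂–ℓ₁ problem

**Theorem 4.2.** *There is an absolute constant $N_0$ with the following property. For every $N\ge N_0$, every $t_{\max}<\infty$ and every steplength rule in the sense of Definition 2.1, there are a problem (1.1) with $AA^T=I$ and a unique solution $x^*$, and a point $x_0\ne x^*$, such that the iterates (1.2) satisfy*

$$\min_{0\le k\le N}\phi(x_k)-\phi(x^*)\ge N^{-1.93}\|x_0-x^*\|^2 .$$

*The dimensions, $\mu$ and $x_0$ depend only on $N$ and $t_{\max}$.*

*Proof.* We first replace the constraint by an ℓ₁ term. Choose $\mu$ larger than $\|\nabla\mathcal Q(y)\|$ for all $\|y-u\|\le\Gamma$ and all choices of links.

The function $\mathcal Q(y)-\mu\sum_jy_j$ consists of squares of affine forms, the term $\frac\epsilon2\|y-u\|^2$, and an affine function that does not depend on the links. Complete the square in the last two parts. Up to an additive constant independent of the links, the function becomes

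$$f^\circ(y)=\tfrac12\|A^\circ y-b\|^2 .$$

Here $A^\circ$ has full column rank and $\|A^\circ\|^2\le\frac12+\epsilon<1$. List the fixed rows first, and then the links in the order of their addition. Pad $A^\circ$ and $b$ with zero rows so that the number of rows is fixed.

Let $y\ge0$ with $\|y-u\|\le\Gamma$, and put $v=y-t\nabla\mathcal Q(y)$. Every entry of $v$ exceeds $-t\mu$. Hence

$$\mathcal S\big(y-t\nabla f^\circ(y),t\mu\big)=\mathcal S(v+t\mu\mathbf 1,t\mu)=\max\{v,0\}.$$

So the shrinkage iterates for $f^\circ+\mu\|\cdot\|_1$ are the points $y_k$.

At $y^*$ we have $\partial_jf^\circ=-\mu$ if $y_j^*>0$, and $\partial_jf^\circ\in[-\mu,0]$ if $y_j^*=0$. Thus $y^*$ minimizes $f^\circ+\mu\|\cdot\|_1$, and it is the only minimizer by strong convexity. On the orthant this objective differs from $\mathcal Q$ by a constant.

It remains to make the rows orthonormal without revealing future links. Let $M$ be the lower triangular Cholesky factor of $I-A^\circ A^{\circ T}$. Let $\Gamma'$ bound $\|A^\circ y-b\|$ for $\|y-u\|\le\Gamma$ and all choices of links. Take an integer $s>(\Gamma'/\mu)^2$ and set

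$$A=\big[\,A^\circ,\ s^{-1/2}M,\ \dots,\ s^{-1/2}M\,\big],$$

with $s$ copies of $M$. Then $AA^T=I$.

At a point $(y,0)$ with $\|y-u\|\le\Gamma$, every partial derivative of $f$ in a new coordinate has modulus at most $\Gamma'/\sqrt s<\mu$. Starting from $x_0=(u,0)$, the iterates (1.2) are therefore $(y_k,0)$, and $(y^*,0)$ is a solution. All solutions have the same residual and hence the same gradient of $f$. Their new coordinates must consequently vanish, so the solution is unique.

Each row of $M$ depends only on the corresponding and preceding rows of $A^\circ$. By Lemma 4.1(i), a link added at step $k$ has zero residual at all earlier iterates. So do all rows that follow it. Adding the link therefore changes neither $f$ nor any entry of $\nabla f$ at those iterates.

We may now run Algorithm 3.1 against the rule, exactly as in the proof of Theorem 4.1. Lemma 4.1(ii) gives the bound. ∎

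## 5. Conclusions

On least squares problems, steplengths can replace momentum. We have shown that this fails for the ℓ₂–ℓ₁ problem, even with orthonormal rows, for every deterministic safeguarded rule that uses the values and gradients at its iterates and takes full shrinkage steps. In the worst case such a rule needs $\Omega(\varepsilon^{-0.518})$ iterations to reach the error $\varepsilon\|x_0-x^*\|^2$, whereas FISTA needs $O(\varepsilon^{-1/2})$. Within this class, the speed of spectral steplengths observed in sparse recovery must therefore rest on more than convexity, the quadratic data term and the spectrum of $A^TA$.

The result is asymptotic. The constant $N_0$ and the dimensions are very large, and the starting point is not the origin. We do not claim that $1.93$ is sharp. Together with [5], Theorem 4.2 places the best exponent for this class between $\log_2(1+\sqrt2)\approx1.27$ and $1.93$. The proof does not apply to randomized rules, or to rules that inspect trial points or damp the step, as the line search in [6] does. A trial point can expose the probes before a long step is taken.
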